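# Time-Uniform Convergence of the SMC Implementation of the PHD Filter under a Sharp Gating Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** The error bounds of Johansen, Singh, Doucet and Vo for the sequential Monte Carlo (SMC) approximation of the probability hypothesis density (PHD) filter deteriorate with time. We determine their worst-case growth rate for a class of models in which importance ratios are bounded, undetected mass decays, and births or clutter can account for every observation. The deciding quantity is the factor $R$ by which the transition density varies over the gate of an observation, a sufficiently small leak from the gate being allowed. With a bounded number of observations per scan and $R\le9$, the $\mathbb L_p$ error of $N$ particles is $O(\sqrt{p/N})$ uniformly in time, and the central limit theorem holds uniformly in time with a rate. For $R>9$ the error grows at most by the factor $2(\sqrt R-1)/(\sqrt R+1)$ per step. This factor is optimal, and time-uniform convergence can fail. For $R\le9$ we also treat unbounded random records, including those generated by the standard model without spawning.

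**AMS Subject Classification Numbers** Primary: 60F25; Secondary: 60F05; 65C35; 93E11

**Key words** central limit theorem – filter stability – sequential Monte Carlo – random finite sets

## 1 Introduction

In multi-object filtering, a varying number of hidden objects must be estimated from sets of measurements which contain false alarms and omit some of the objects. The PHD filter [11] replaces the intractable posterior distribution by an intensity measure on the single-object state space. Its recursion can be approximated by the SMC algorithm of [12].

Convergence of that algorithm was studied in [4] and by Johansen, Singh, Doucet and Vo [10], who proved $\mathbb L_p$ bounds of order $N^{-1/2}$ and a central limit theorem at each fixed time. They left open whether stability and time-uniform convergence hold under realistic assumptions. The closest answer known to us is that of Caron, Del Moral, Pace and Vo [3], who obtain both properties when the clutter intensity is small and the detection probability and birth rate are sufficiently high. The recursion without observations is treated in [2]. The time-uniform theory of Feynman–Kac flows [6, 7, 8, 13] does not apply, because the PHD update has a separate normalising constant for each observation.

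This paper shows that restrictions on the clutter, detection and birth rates can be traded for a condition on the resolution of the sensor, and finds the sharp form of that condition. States which can produce the same measurement should have transition densities within a factor $R\le9$ of one another. Under this and the boundedness conditions of section 3.1, the bounds of [10] hold uniformly in time (theorem 1). So does the central limit theorem, when the number of observations per scan is bounded (theorem 2). No larger constant can replace 9 (theorem 3).

Neither compactness nor mixing is assumed. The results cover fully observed linear Gaussian models with a sufficiently accurate sensor and a bounded field of view, as well as a large-birth regime of the kind studied in [3]. The key step is to show that the filter itself dominates the absolute value of its linearisation, with a margin supplied by the births.

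## 2 Background and Problem Formulation

### 2.1 Notation and Conventions

The state space $(E,\mathcal E)$ is a measurable space. We write $\|\xi\|$ for the supremum norm of a function and $\|\mu\|=\sup_{\|\xi\|\le1}|\mu(\xi)|$ for the norm of a signed measure. For a signed kernel, $\|M\|=\sup_x\|M(x,\cdot)\|$. For a random variable, $\|X\|_p=\mathbb E[|X|^p]^{1/p}$.

The kernel $\xi\otimes\mu$ is $\xi(x)\mu(dy)$. Given kernels $M_i$, we put $M_{j,k}=M_j\cdots M_{k-1}$, with $M_{k,k}$ the identity. Transition kernels have finite, jointly measurable densities with respect to a $\sigma$-finite measure, denoted by the same symbols. Test functions are bounded and measurable, and $0/0=0$.

### 2.2 Multiple Object Filtering

An object at $x$ at time $k-1$ leaves descendants, by survival or spawning, with intensity $\phi_k(x,\cdot)$. New objects appear with intensity $\gamma_k$. An object at $x$ is missed with probability $\nu_k(x)$ and produces the measurement $z$ with density $\psi_{k,z}(x)$. Clutter has intensity $\kappa_k$. The finite set observed at time $k$ is $Z_k$, and for $z\in Z_k$ we abbreviate $\psi_{k,z}$ to $\psi_z$.

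In the *standard model* the initial population, births and clutter are independent Poisson processes whose means are bounded in time. Objects evolve independently, do not spawn, survive each step with probability at most some $\bar e<1$, and produce at most one measurement per scan.

### 2.3 The PHD Filter

Starting from a finite measure $\tilde\alpha_0$, the predicted and updated intensities are $\alpha_k=\Phi_k\tilde\alpha_{k-1}$ and $\tilde\alpha_k=\Psi_k\alpha_k$, where

$$\Phi_k\alpha=\gamma_k+\alpha\phi_k,\qquad \Psi_k\alpha(\xi)=\alpha(\nu_k\xi)+\sum_{z\in Z_k}\frac{\alpha(\psi_z\xi)}{C_z(\alpha)},\qquad C_z(\alpha)=\kappa_k(z)+\alpha(\psi_z).$$

Put $Q_k(x,dy)=\nu_k(x)\phi_{k+1}(x,dy)$ and $H_z(x,dy)=\psi_z(x)\phi_{k+1}(x,dy)$. One full step is

$$F_k\alpha=\Phi_{k+1}\Psi_k\alpha=\gamma_{k+1}+\alpha Q_k+\sum_{z\in Z_k}\frac{\alpha H_z}{C_z(\alpha)},$$

and we write $F_{j,k}=F_{k-1}\circ\dots\circ F_j$.

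#### 2.3.1 An SMC Implementation of the PHD Filter

We use the algorithm of [12] with the population sizes of [10, section 4]. Fix $\eta>0$ and let $\eta N$ be an integer. Given $\tilde\alpha^N_{k-1}=\frac wN\sum_{i=1}^N\delta_{X^i}$, proceed as follows.

1. *Prediction.* Draw $Y^i\sim q_k(X^i,\cdot)$, with weight $\frac wN\frac{\phi_k}{q_k}(X^i,Y^i)$. Draw $\eta N$ further points $Y\sim p_k$, each with weight $\frac1{\eta N}\frac{\gamma_k}{p_k}(Y)$. These independent draws define $\alpha_k^N$.
2. *Update.* Form $\Psi_k\alpha_k^N$.
3. *Resampling.* Draw $N$ independent points from the normalisation of this measure and divide its mass equally among them. This defines $\tilde\alpha_k^N$.

The algorithm is initialised by applying step 3 to $\tilde\alpha_0$. The proposals $q_k$ and $p_k$ may depend on the observations. The *bootstrap* proposals are the normalisations of $\phi_k$ and $\gamma_k$.

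### 2.4 A Motivating Example

Consider a time-homogeneous standard model on $\mathbb R^d$ with bootstrap proposals. Let $\phi(x,\cdot)=\bar e\,\mathcal N(Gx,\Sigma)$, where $G$ is any matrix and $\Sigma$ is nonsingular, and let the birth density be continuous and positive. Measurements are recorded in a bounded field of view, where $\psi_z(x)=p_D\,\mathcal N(z;x,\varsigma^2I)$ with $p_D\in(0,1]$.

The number of observations per scan is unbounded. Nevertheless, fix any $p$ and any detection, clutter and birth rates. Example 2 below shows that the $\mathbb L_p$ error is $O(N^{-1/2})$ uniformly in time once $\varsigma$ is small enough.

## 3 Convergence Study

We first bound the linearised filter, then transfer that bound to sampling errors. The observation record is fixed unless it is said to be random.

### 3.1 Conditions

The following are assumed throughout, with constants $R_1,R_2,K>0$, $R\ge1$, $\varepsilon\ge0$ and $a\in[0,1)$ which do not depend on $k$ or on $z\in Z_k$. We put $c_z=C_z(\gamma_k)$ and require $c_z>0$.

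- **(A1)** Importance ratios are bounded and undetected mass decays: $\phi_k\le R_1q_k$, $\gamma_k\le R_2p_k$ and $R_1\nu_k\le a$.
- **(A2)** Each $z\in Z_k$ has *gates* $A_z,A_z'\in\mathcal E$, possibly empty, such that
$$\phi_{k+1}(x,y)\le R\,\phi_{k+1}(x',y)\qquad(x,x'\in A_z,\ y\in A'_z).$$
The *leak* from the gates is at most $\varepsilon$:
$$R_1\psi_z(x)\le\varepsilon c_z\quad(x\notin A_z),\qquad H_z(x,E\setminus A'_z)\le\varepsilon c_z\quad(x\in A_z).$$
- **(A3)** With $\psi_z^\circ=\psi_z\mathbf 1_{A_z}$, we have $\|\psi_z\|\le Kc_z$ and $\|\psi_z^\circ\|\le K\gamma_k(\psi_z^\circ)$.

The gates are used only in the analysis. Condition (A1) holds for every standard model with bootstrap proposals, with $R_1=a=\bar e$. Define

$$m_1=R_2+R_1\tilde\alpha_0(\mathbf 1),\qquad m_{k+1}=R_2+R_1|Z_k|+am_k,$$

$$B_k=\frac{2(1+KRm_k)}{1-a},\qquad \Lambda=\max\Big\{1,\ 2\frac{\sqrt R-1}{\sqrt R+1}\Big\}.$$

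Thus $\Lambda<2$, and $\Lambda=1$ exactly when $R\le9$. We consider two kinds of record.

- **(B)** *Bounded records.* We have $|Z_k|\le\bar z$ for all $k$, and $2\varepsilon\bar zB^3\le1$, where $B=\sup_kB_k<\infty$.
- **(E)** *Random records.* Conditions (A1)–(A3) hold almost surely with non-random constants. There are $t_0,b_0>0$ such that $\mathbb E\exp(t_0\sum_{i=j}^k|Z_i|)\le e^{b_0(k-j+1)}$ for all $j\le k$.

Records generated by a standard model satisfy the moment bound in (E). Indeed, $\sum_{i=j}^k|Z_i|$ is at most the clutter count plus the remaining lifetimes of the objects alive at time $j$ or born in $(j,k]$. The clutter count and the number of these objects are Poisson with means $O(k-j+1)$, and the lifetimes are dominated by independent geometric variables.

*Example 1 (Bounded sensor error).* Suppose that $\psi_z$ vanishes outside a set of diameter $D$ in $\mathbb R^d$, and that each $\log\phi_{k+1}(\cdot,y)$ is $l$-Lipschitz. Taking that set as $A_z$, and $A_z'=E$, gives (A2) with $\varepsilon=0$ and $R=e^{lD}$. The threshold becomes $lD\le\log9$.

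*Example 2 (Gaussian models).* In section 2.4, take $A_z=\{|x-z|\le\varsigma^{2/3}\}$ and $A_z'=\{|y-Gz|\le\varsigma^{-1/3}\}$. On these sets $\nabla_x\log\phi=O(\varsigma^{-1/3})$, so we may take $R=9$ for small $\varsigma$. Since $\gamma(\psi_z^\circ)$ is bounded away from zero, $K=O(\varsigma^{-d})$. Gaussian tail bounds give $\varepsilon=O(\varsigma^{-d}e^{-c\varsigma^{-2/3}})$. Hence $\varepsilon(1+K)^5\to0$, and the leak restrictions in (B) and in theorem 1(ii) hold for small $\varsigma$.

*Example 3 (Large birth rates).* Suppose that $\gamma_k=np_k$, that $\|\psi_z\|\le K_0\,p_k(\psi_z)$ and that $|Z_k|\le\bar z$. Empty gates give $R=1$, $K=K_0/n$ and $\varepsilon=R_1K_0/n$, while $B$ stays bounded as $n\to\infty$. So (B) holds for large $n$, with any clutter and any dynamics and detection probability satisfying (A1).

*Remark 1.* Let $\mathcal D_k$ be the convex set of measures $\beta\ge\gamma_k$ with $\beta(\mathbf 1)\le m_k$. If $\alpha\ge0$ has mass at most $m_k$, then $R_2+R_1\Psi_k\alpha(\mathbf 1)\le m_{k+1}$. Hence $F_k\alpha\in\mathcal D_{k+1}$ and, by induction, $\alpha_k^N(\mathbf 1)\le m_k$.

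Put $\beta_1^N=\alpha_1$, $\beta_{k+1}^N=F_k\alpha_k^N$ and $W_k=\alpha_k^N-\beta_k^N$. Let $\mathcal H_k$ be generated by the algorithm up to the construction of $\alpha_k^N$, with $\mathcal H_0$ trivial. Given $\mathcal H_{k-1}$, the variable $W_k(g)$ is a sum of $(1+\eta)N$ independent centred terms, each bounded by $2m_k\|g\|/(N\min\{1,\eta\})$. Integrating Hoeffding's inequality gives

$$\mathbb E\big[|W_k(g)|^p\mid\mathcal H_{k-1}\big]^{1/p}\le c\,m_k\|g\|\sqrt{p/N}.\tag{1}$$

Here and in section 3.2, $c$ denotes constants depending only on $R_1,R_2,a,K,R$ and $\eta$.

### 3.2 Time-Uniform $\mathbb L_p$ Convergence

Write $e_k^N$ for any one of $\alpha_k^N-\alpha_k$, $\Psi_k\alpha_k^N-\tilde\alpha_k$ and $\tilde\alpha_k^N-\tilde\alpha_k$.

**Theorem 1 ($\mathbb L_p$ Convergence)** *Assume (A1)–(A3).*

*(i) Under (B) there is $C<\infty$ such that, for all $k,N,p\ge1$ and all $\xi$,*
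$$\|e_k^N(\xi)\|_p\le C\,\Lambda^k\,\|\xi\|\sqrt{p/N}.$$
*In particular, the bound is uniform in time when $R\le9$.*

*(ii) Assume (E) and $R\le9$. There is $\varepsilon_0>0$, depending only on $R_1,R_2,a,\tilde\alpha_0(\mathbf 1),t_0$ and $b_0$, with the following property. If $p\ge1$ and $\varepsilon\le\varepsilon_0p^{-3}(1+K)^{-5}$, then for some $C_p<\infty$ and all $N$ and $\xi$,*
$$\sup_k\|e_k^N(\xi)\|_p\le C_p\|\xi\|/\sqrt N.$$
*The expectation is over both the record and the particles. When $\varepsilon=0$, this holds for every $p$.*

*Proof.* Define

$$\rho_i=\Lambda\Big(1-\frac1{B_{i+1}}\Big)+\varepsilon|Z_i|B_i^2,\qquad \Pi_{j,k}=\prod_{i=j}^{k-1}\rho_i,$$

$$\Pi^*_{j,k}=\min\{1,\Pi_{j,k}\}\max_{j\le i\le k}\Pi_{j,i},\qquad S_{j,k}=\sum_{i=j}^{k+1}(1+m_i).$$

Lemmas 1–5 below show that, for every fixed record,

$$\|e_k^N(\xi)\|_p\le c\,\|\xi\|\sqrt{p/N}\,\sum_{j=1}^kS_{j,k}^{10}\,\Pi^*_{j,k}.\tag{2}$$

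(i) Under (B) we have $S_{j,k}=O(k-j+1)$ and $\rho_i\le\bar\rho:=\Lambda(1-\frac1{2B})$. If $\Lambda=1$, then $\Pi^*_{j,k}\le\bar\rho^{\,k-j}$ and the sum in (2) is bounded. If $\Lambda>1$, then $\Pi^*_{j,k}\le\max\{1,\bar\rho\}^{k-j}$. This base is smaller than $\Lambda$, so the sum is $O(\Lambda^k)$.

(ii) Write $\ell=k-j$, $S=S_{j,k}$ and $K_1=1+K$. The constants $b_i$, $t_1$ and $\theta_0$ below depend only on the quantities listed for $\varepsilon_0$. Solving the recursion for $m_i$ gives

$$S\le b_1(\ell+1)+\frac{R_1}{1-a}\Big(\sum_{i=j}^k|Z_i|+\sum_{i<j}a^{j-1-i}|Z_i|\Big).$$

By Jensen's inequality, the last sum has an exponential moment which is bounded in $j$. The Cauchy–Schwarz inequality therefore gives $\mathbb Ee^{t_1S}\le e^{b_2(\ell+1)}$ for some $t_1>0$.

Since $B_i\le b_3K_1(1+m_i)$, we have $\sum_{i=j+1}^k1/B_i\ge\ell^2/(b_3K_1S)$. Also $\rho_i\le e^{-1/B_{i+1}}(1+2\varepsilon|Z_i|B_i^2)$. Using $|Z_i|\le m_{i+1}/R_1$ and $1+x\le\exp(3x^{1/3})$, we obtain

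$$\Pi^*_{j,k}\le\exp\Big(-\frac{\ell^2}{b_3K_1S}+b_4(\varepsilon K_1^2)^{1/3}S\Big).$$

Set $\theta=\theta_0/(pK_1)$, $\omega=\sqrt{\theta/(b_3K_1)}$ and $\varepsilon_0=(\theta_0/b_4)^3$, where $0<\theta_0\le t_1/3$. The first term in the exponent is at most $-2\omega\ell+\theta S$, and the second is at most $\theta S$. As $S^{10}\le C_\theta e^{\theta S}$ and $3\theta p\le t_1$, Jensen's inequality gives

$$\|S^{10}\Pi^*_{j,k}\|_p\le C_\theta e^{-2\omega\ell}\|e^{3\theta S}\|_p\le C_\theta\exp\big(-2\omega\ell+3\theta b_2(\ell+1)/t_1\big).$$

Now $\theta/\omega\le\sqrt{\theta_0b_3}$, so $3\theta b_2/t_1\le\omega$ if $\theta_0$ is small. The bound is then summable in $\ell$. Apply (2) conditionally on the record, and then Minkowski's inequality. □

**Lemma 1 (Linearisation)** *Let $\beta\in\mathcal D_k$, let $\alpha\ge0$ be finite, and put $\Delta=\alpha-\beta$, $C_z=C_z(\beta)$ and $u_z=\Delta(\psi_z)/C_z$. Then*

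$$\Psi_k\alpha(\xi)-\Psi_k\beta(\xi)=\Delta(\nu_k\xi)+\sum_{z\in Z_k}\Big[\frac{\Delta(\psi_z\xi)}{C_z}-u_z\frac{\alpha(\psi_z\xi)}{C_z(\alpha)}\Big],\tag{3}$$

$$F_k\alpha-F_k\beta=\Delta L_k-\sum_{z\in Z_k}u_zD_z,\qquad D_z=\frac{\Delta H_z}{C_z}-u_z\frac{\alpha H_z}{C_z(\alpha)}.\tag{4}$$

*Here $L_k$, the derivative of $F_k$ at $\beta$, is*

$$L_k=Q_k+\sum_{z\in Z_k}J_z,\qquad J_z=\frac1{C_z}\Big(H_z-\psi_z\otimes\frac{\beta H_z}{C_z}\Big).$$

*Proof.* Since $C_z(\alpha)=(1+u_z)C_z$, the bracket in (3) equals $\alpha(\psi_z\xi)/C_z(\alpha)-\beta(\psi_z\xi)/C_z$. This remains true when $C_z(\alpha)=0$. Likewise $\alpha H_z/C_z(\alpha)=\beta H_z/C_z+D_z$. Substituting this in the definition of $D_z$ gives $D_z=\Delta J_z-u_zD_z$, and (4) follows. □

We shall use repeatedly that $\alpha H_z/C_z(\alpha)$ has mass at most $R_1$. Next restrict $J_z$ to the gates by setting

$$H_z^\circ(x,dy)=\mathbf 1_{A_z}(x)H_z(x,dy)\mathbf 1_{A'_z}(y),\qquad J_z^\circ=\frac1{C_z}\Big(H_z^\circ-\psi_z^\circ\otimes\frac{\beta H_z^\circ}{C_z}\Big).$$

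Let $T_z$ be the kernel with density $|J_z^\circ(x,y)|$, and let $s_z=\gamma_kH_z^\circ/C_z$.

**Lemma 2 (Single Observation)** *For $\beta\in\mathcal D_k$, $z\in Z_k$ and $x\in E$,*

$$\beta T_z\le\Lambda\frac{\beta H_z}{C_z},\qquad(\beta-\gamma_k)T_z+\frac\Lambda2s_z\le\Lambda\frac{\beta H_z}{C_z},\tag{5}$$

$$T_z(x,\cdot)\le KR\,s_z,\qquad\|J_z-J_z^\circ\|\le\varepsilon B_k.\tag{6}$$

*Proof.* Let $g$ take values in $[b,Rb]$ and have mean 1 under some probability measure, with $R>1$. Bounding $|g-1|$ by its chord shows that the mean of $|g-1|$ is at most

$$\frac{2(1-b)(Rb-1)}{(R-1)b}=\frac{2(R+1-Rb-1/b)}{R-1}\le2\frac{\sqrt R-1}{\sqrt R+1}.$$

(The last fraction is familiar from Birkhoff's contraction theorem [1].) By scaling, for any finite measure $\mu$ and any $g\ge0$ with $\sup g\le R\inf g$,

$$\mu(|g-\bar g|)\le\Lambda\mu(g),\qquad\bar g=\mu(g)/\mu(\mathbf 1).\tag{7}$$

If $\psi_z^\circ=0$, the first three claims are trivial. Otherwise fix $y\in A_z'$ and work on $A_z$ with

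$$g=\phi_{k+1}(\cdot,y),\qquad\mu_0=\psi_z^\circ\gamma_k,\qquad\mu_1=\psi_z^\circ(\beta-\gamma_k),\qquad\mu=\mu_0+\mu_1.$$

Then $T_z(x,y)=\psi_z^\circ(x)|g(x)-t|/C_z$, where $t=\mu(g)/C_z\in[0,\bar g]$. So (5) follows from

$$\mu(|g-t|)\le\Lambda\mu(g),\qquad\mu_1(|g-t|)\le\Lambda\big(\mu(g)-\tfrac12\mu_0(g)\big).$$

By convexity it suffices to check these at $t=0$, where they are clear, and at $t=\bar g$, where the first is (7). For the second, let $d=|\mu_0(g-\bar g)|=|\mu_1(g-\bar g)|$. Applying (7) to $\mu$ and to $\mu_1$ gives, respectively,

$$\mu_1(|g-\bar g|)\le\Lambda\mu(g)-d,\qquad\mu_1(|g-\bar g|)\le\Lambda\mu_1(g)+d.$$

The average of these two bounds is the required one.

Both $g(x)$ and $t$ lie in $[0,R\mu_0(g)/\mu_0(\mathbf 1)]$, and $\psi_z^\circ\le K\mu_0(\mathbf 1)$ by (A3). This gives the first part of (6). Finally,

$$C_z(J_z-J_z^\circ)=(H_z-H_z^\circ)-(\psi_z-\psi_z^\circ)\otimes\frac{\beta H_z}{C_z}-\psi_z^\circ\otimes\frac{\beta(H_z-H_z^\circ)}{C_z}.$$

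By (A2), (A3) and $C_z\ge c_z$, the three terms have norms at most $\varepsilon c_z$, $\varepsilon c_z$ and $Km_k\varepsilon c_z$. Since $2+Km_k\le B_k$, the last claim follows. □

**Lemma 3 (Stability)** *Let $\beta_j\in\mathcal D_j$ and $\beta_i=F_{j,i}\beta_j$, and let $L_i$ be the derivative of $F_i$ at $\beta_i$. Then $\|L_{l,k}\|\le B_k\Pi_{l,k}$ for $j\le l\le k$. Consequently,*

$$\|F_{j,k}\alpha-F_{j,k}\beta\|\le B_k\Pi_{j,k}\|\alpha-\beta\|\qquad(\alpha,\beta\in\mathcal D_j).\tag{8}$$

In particular, under (B) with $R\le9$, the filter forgets its initial condition in $\mathcal D_1$ exponentially fast in total variation.

*Proof.* Put $P_i=\Lambda^{-1}(Q_i+\sum_{z\in Z_i}T_z)$ and $\bar s_{i+1}=\sum_{z\in Z_i}s_z$. By (5),

$$\beta_iP_i\le\beta_{i+1},\qquad(\beta_i-\gamma_i)P_i+\tfrac12\bar s_{i+1}\le\beta_{i+1}-\gamma_{i+1}.\tag{9}$$

Iterating the second inequality gives $\sum_{i=j+1}^k\bar s_iP_{i,k}\le2\beta_k$. For $\xi\ge0$ and $j\le l<k$, (6) and $\|Q_l\|\le a$ give

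$$\|P_{l,k}\xi\|\le a\|P_{l+1,k}\xi\|+KR\,\bar s_{l+1}P_{l+1,k}(\xi).$$

Summing over $l$ yields

$$\sum_{l=j}^k\|P_{l,k}\xi\|\le\frac{\|\xi\|+2KR\,\beta_k(\xi)}{1-a}.\tag{10}$$

In particular $\sum_{l=j}^k\|P_{l,k}\|\le B_k$.

Summability implies decay by a classical argument (compare [5]). Fix $l$, suppose that $P_{l,k}\ne0$, and put $U_n=\sum_{i=l}^n\|P_{l,i}\|^{-1}$. Submultiplicativity gives $\|P_{l,n}\|U_n\le\sum_{i=l}^n\|P_{i,n}\|\le B_n$. Hence $U_n-U_{n-1}\ge U_n/B_n$. Since $U_l=1$,

$$\|P_{l,k}\|\le B_k/U_k\le B_k\prod_{i=l+1}^k(1-1/B_i).\tag{11}$$

Write $L_i=L_i^\circ+L_i'$, with $L_i^\circ=Q_i+\sum_zJ_z^\circ$. Then $|L_i^\circ|\le\Lambda P_i$ and $\|L_i'\|\le\varepsilon|Z_i|B_i$. Expand the product $L_{l,k}$ and bound each run of factors $L^\circ$ by (11). The run preceding a factor $L_i'$ contributes the prefactor $B_i$, and the final run contributes $B_k$. The resulting terms sum to $B_k\Pi_{l,k}$.

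To obtain (8), integrate the derivative of $F_{j,k}$ along the segment from $\beta$ to $\alpha$, which lies in $\mathcal D_j$. □

Sampling errors are not small in total variation, so (8) cannot be applied to them directly. The next lemma converts it into a weak Lipschitz bound of the kind used in [3], by means of a seminorm adapted to the linearised flow.

**Lemma 4 (Propagated Errors)** *Let $j\le k$, $\beta\in\mathcal D_j$ and $\|\xi\|\le1$. There is a finite family $\mathcal G$ of test functions with $\sum_{g\in\mathcal G}\|g\|\le cS_{j,k}^8\Pi^*_{j,k}$ such that, for every $\alpha\ge0$ of mass at most $m_j$,*

$$|F_{j,k}\alpha(\xi)-F_{j,k}\beta(\xi)|\le\sum_{g\in\mathcal G}|(\alpha-\beta)(g)|.$$

*Proof.* The case $j=k$ is trivial, so let $j<k$ and $S=S_{j,k}$. Evaluate $L_i$ and $C_z$ along the orbit of $\beta$. For $\tau>0$, define seminorms on signed measures by $[\mu]_k=|\mu(\xi)|$ and

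$$\rho_i[\mu]_i=[\mu L_i]_{i+1}+\tau\sum_{z\in Z_i}\frac{[\mu H_z]_{i+1}+|\mu(\psi_z)|}{C_z}.\tag{12}$$

This expresses each $[\mu]_i$ as a finite sum $\sum_g|\mu(g)|$. Let $w_i$ be the corresponding sum of the $\|g\|$, and let $w=\max_{j\le i\le k}w_i$. Iterating the first term of (12) gives

$$[\mu]_i=\frac{|\mu L_{i,k}(\xi)|}{\Pi_{i,k}}+\tau\sum_{l=i}^{k-1}\sum_{z\in Z_l}\frac{[\mu L_{i,l}H_z]_{l+1}+|\mu L_{i,l}(\psi_z)|}{\Pi_{i,l+1}C_z}.$$

By lemma 3, (A3) and $\rho_l\ge1/2$,

$$w_i\le B_k+2\tau K(R_1w+1)\sum_{l=i}^{k-1}B_l|Z_l|\le c_1S+c_1\tau S^2(w+1),$$

because $B_l\le cS$ and $\sum_l|Z_l|\le S/R_1$. Choose $\tau=1/(2c_1S^2)$. Then $w\le cS$, and $\delta:=\tau^2/(1+R_1w)\ge1/(cS^5)$. Put $\Delta_i=F_{j,i}\alpha-F_{j,i}\beta$ and distinguish two cases.

Suppose first that $[\Delta_j]_j\max_i\Pi_{j,i}\le\delta$. We show by induction that $[\Delta_i]_i\le\Pi_{j,i}[\Delta_j]_j$. If this holds at some $i<k$, then (12) gives $\tau|u_z|\le\rho_i[\Delta_i]_i\le\delta$ for $z\in Z_i$. Thus $|u_z|\le\tau/(1+R_1w)$, and (4) yields

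$$[\Delta_{i+1}]_{i+1}\le[\Delta_iL_i]_{i+1}+\sum_{z\in Z_i}|u_z|\Big(\frac{[\Delta_iH_z]_{i+1}}{C_z}+R_1w|u_z|\Big)\le\rho_i[\Delta_i]_i.$$

This completes the induction. In particular $|\Delta_k(\xi)|\le\Pi_{j,k}[\Delta_j]_j\le\Pi^*_{j,k}[\Delta_j]_j$.

Suppose next that $[\Delta_j]_j\max_i\Pi_{j,i}>\delta$. Both orbits lie in $\mathcal D_{j+1}$ after one step, so (8) gives

$$|\Delta_k(\xi)|\le\min\{2m_k,\ 2m_{j+1}B_k\Pi_{j+1,k}\}\le cS^2\min\{1,\Pi_{j,k}\}\le cS^7\Pi^*_{j,k}[\Delta_j]_j.$$

In both cases the lemma holds with $\mathcal G$ the family defining $[\cdot]_j$, multiplied by $cS^7\Pi^*_{j,k}$. □

**Lemma 5 (Combining Terms)** *Inequality (2) holds.*

*Proof.* We use the usual telescoping decomposition [6, 3]:

$$\alpha_k^N-\alpha_k=\sum_{j=1}^k\big(F_{j,k}\alpha_j^N-F_{j,k}\beta_j^N\big).$$

Given $\mathcal H_{j-1}$, the measure $\beta_j^N\in\mathcal D_j$ is fixed, and so is the family in lemma 4. By (1), the $j$th term applied to $\xi$ has $\mathbb L_p$ norm at most $cS_{j,k}^9\Pi^*_{j,k}\|\xi\|\sqrt{p/N}$.

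By (3) and (A3), the update multiplies the resulting bound by at most $1+2K|Z_k|$, which is at most $cS_{j,k}$ for every $j\le k$. By Hoeffding's inequality, resampling adds at most $c(m_k+|Z_k|)\|\xi\|\sqrt{p/N}$. This is absorbed by the term $j=k$ of (2). □

Theorem 1 does not cover the example of [10], in which velocities are unobserved. The next section shows that some restriction on what the sensor leaves unresolved is unavoidable, although a particular model with $R>9$ may still be stable.

### 3.3 Sharpness of the Threshold

**Theorem 3 (Sharpness)** *Let $R>9$ and $1<\lambda<\Lambda$. There are a time-homogeneous four-state standard model, a record with two observations per scan, and a test function $\xi$ such that (A1)–(A3) hold with this $R$ and $\varepsilon=0$, and:*

*(i) $\liminf_N\sqrt N\,\mathbb E|\alpha_k^N(\xi)-\alpha_k(\xi)|\ge c\lambda^k$ for some $c>0$ and all $k$;*

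*(ii) $\liminf_N\mathbb E|\alpha_{k_N}^N(\xi)-\alpha_{k_N}(\xi)|>0$ for some times $k_N=O(\log N)$;*

*(iii) if the record is instead generated by the model, then (E) holds, but the bound of theorem 1(ii) fails for all large $p$.*

*Proof.* Put $r=\sqrt R$ and $\vartheta=\Lambda/\lambda-1>0$. Let $E=\{+,-\}\times\{0,1\}$, and call the first coordinate the *cell*. Define

$$f_i=\frac{\delta_{(i,1)}+r\delta_{(-i,0)}}{1+r},\qquad\phi((i,1),\cdot)=\frac{f_i}2,\qquad\phi((i,0),\cdot)=\frac{f_i}{2R},$$

$$\gamma=\frac{\vartheta}{2r}(f_++f_-),\qquad\tilde\alpha_0=f_++f_-,\qquad\xi=\mathbf 1_{(+,1)}-\mathbf 1_{(-,1)}.$$

Take $\nu=\kappa=0$ and bootstrap proposals. An object in cell $+$ produces a uniform measurement on $(0,1)$, and one in cell $-$ a uniform measurement on $(-1,0)$. Each $\psi_z$ is thus the indicator of a cell. With that cell as $A_z$, and $A_z'=E$, the conditions hold with $\varepsilon=0$ and $K=2r/\vartheta$. Let every $Z_k$ contain one measurement of each sign.

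Every image under $F_k$ has the form $v_+f_++v_-f_-$, with $\vartheta/(2r)\le v_\pm\le\vartheta/(2r)+1/2$. Direct calculation shows that $F_k$ maps these coefficients to

$$v'_\pm=\frac{\vartheta+h(v_+/v_-)^{\pm1}}{2r},\qquad h(x)=\frac{rx+1}{x+r}.\tag{13}$$

The exact filter stays at the symmetric fixed point, so $\alpha_k(\xi)=0$. The coordinate $t=\log(v_+/v_-)$ evolves by an odd increasing map $\Theta$ with $\Theta'(0)=2h'(1)/(1+\vartheta)=\lambda$. For $\vartheta=0$ this is the classical recursion for the Ising model on a binary tree [9, chapter 12].

(i) We use the central limit theorem at fixed $k$ (remark 2 in section 4.2). Differentiating (13) gives $(f_+-f_-)L_i=\lambda(f_+-f_-)$. Hence $L_{1,k}\xi$ has oscillation at least $2\lambda^{k-1}/(1+r)$. Since $\gamma$ charges all four states, the variance (14) satisfies $\sigma_k^2(\xi)\ge\mathring V_1(L_{1,k}\xi)\ge c\lambda^{2k}$. Fatou's lemma gives (i).

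(ii) Let $t_k$ be the coordinate of $\beta_k^N$. As $\beta_k^N(\xi)=(v_+-v_-)/(1+r)$, the quantities $|\beta_k^N(\xi)|$ and $|t_k|$ are within constant factors of each other. By (1), (3) and the finiteness of $E$,

$$t_{k+1}=\Theta(t_k)+\zeta_k,\qquad\sup_k\mathbb E\zeta_k^2\le C/N.$$

Choose $1<\mu<\mu'<\lambda$ and $t_*>0$ such that $|\Theta(t)|\ge\mu'\min\{|t|,t_*\}$. Put $y_k=\mu^k/((\mu'-\mu)\sqrt N)$. Consider the two events

$$\big\{|\zeta_k|\le\mu^k/\sqrt N\text{ for all }k\ge k_0\big\},\qquad\big\{|t_{k_0}|\ge y_{k_0}\big\}.$$

For a large fixed $k_0$ and all large $N$, each has probability at least $3/4$. For the first this follows from Chebyshev's inequality and a union bound. For the second, $\sqrt N\alpha_{k_0}^N(\xi)$ is asymptotically normal with standard deviation at least $c\lambda^{k_0}$, whereas $\sqrt NW_{k_0}(\xi)$ is bounded in $\mathbb L_2$ uniformly in $k_0$.

On the intersection, $|t_k|\ge y_k$ and $y_k\le t_*$ imply $|t_{k+1}|\ge\mu'y_k-\mu^k/\sqrt N=y_{k+1}$. Let $k_N$ be the first $k\ge k_0$ with $y_k>t_*$. Then $k_N=O(\log N)$ and $\mathbb P(|t_{k_N}|>t_*)\ge1/2$. Since $\mathbb E|\alpha_k^N(\xi)|\ge\mathbb E|\beta_k^N(\xi)|$, (ii) follows.

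(iii) Suppose that there is exactly one object in each cell at time 1, that both survive in their cells until time $k$, and that there are no further births up to that time. This has probability at least $b^k$ for some $b>0$, and it produces a record of the above form. By (i),

$$\liminf_NN^{p/2}\,\mathbb E|\alpha_k^N(\xi)-\alpha_k(\xi)|^p\ge c^p(b\lambda^p)^k.$$

The right-hand side is unbounded in $k$ when $p$ is large. □

## 4 Central Limit Theorem

The central limit theorem of [10] concerns a fixed time and has no rate. For bounded records and $R\le9$, we now make it quantitative and uniform in time.

### 4.1 Formulation

Evaluate $L_i$ along the exact filter, and put $\xi_j=L_{j,k}\xi$. The local variances due to births and to propagation are those of [10, lemmas 7 and 9]:

$$\mathring V_j(g)=\frac1\eta\Big[\gamma_j\Big(\frac{\gamma_j}{p_j}g^2\Big)-\gamma_j(g)^2\Big],$$

$$\hat V_j(\mu,g)=\mu(\mathbf 1)\iint\mu(dx)\,\phi_j(x,dy)\frac{\phi_j}{q_j}(x,y)g(y)^2-\big(\mu\phi_j(g)\big)^2.$$

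Set

$$V_j(g)=\mathring V_j(g)+\hat V_j(\tilde\alpha_{j-1},g),\qquad\sigma_k^2(\xi)=\sum_{j=1}^kV_j(\xi_j).\tag{14}$$

Let $V_j^N(g)$ be the variance of $\sqrt NW_j(g)$ given $\mathcal H_{j-1}$. Then $V_1^N=V_1$. For $j\ge2$, $V_j^N$ is obtained from $V_j$ by replacing $\tilde\alpha_{j-1}$ with $\Psi_{j-1}\alpha_{j-1}^N$.

### 4.2 Variance Bound and Normal Approximation

**Theorem 2 (Central Limit Theorem)** *Assume (A1)–(A3), (B) and $R\le9$. Let $\|\xi\|\le1$, let $X_k^N=\sqrt N(\alpha_k^N-\alpha_k)(\xi)$, and let $U$ be standard normal. The following hold with constants independent of $k$, $N$ and $\xi$.*

*(i) We have $\sigma_k^2(\xi)\le C$. If $\varepsilon=0$ then, with $m=\sup_jm_j$,*
$$\sigma_k^2(\xi)\le\frac{m\max\{1,1/\eta\}}{1-a}\,\alpha_k(|\xi|)\big(1+18K\alpha_k(|\xi|)\big).$$

*(ii) If the first three derivatives of $h$ are bounded by 1, then*
$$|\mathbb Eh(X_k^N)-\mathbb Eh(\sigma_k(\xi)U)|\le C/\sqrt N.$$
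*In particular, the bias of $\alpha_k^N(\xi)$ is at most $C/N$.*

*(iii) If $\mathring V_k(\xi)\ge v>0$, then*
$$\sup_x|\mathbb P(X_k^N\le x)-\mathbb P(\sigma_k(\xi)U\le x)|\le C_v/\sqrt N.$$

*Proof.* By lemma 3, $\|\xi_j\|\le B\bar\rho^{\,k-j}$, where $\bar\rho<1$.

(i) Condition (A1) gives $V_j(g)\le m\max\{1,1/\eta\}\alpha_j(g^2)$, which proves the first claim. If $\varepsilon=0$, then $|\xi_j|\le P_{j,k}|\xi|$, and (9) gives $\alpha_j(\xi_j^2)\le\big\|P_{j,k}|\xi|\big\|\,\alpha_k(|\xi|)$. Now sum over $j$ using (10).

(ii) Put $Y_j=\sqrt NW_j(\xi_j)$. Apply (4) to $\alpha_j^N$ and $\alpha_j$ at each time $j<k$ to obtain

$$X_k^N=\sum_{j=1}^kY_j-r_k,\qquad r_k=\sqrt N\sum_{j<k}\sum_{z\in Z_j}u_zD_z(\xi_{j+1}).$$

The remainder $r_k$ is $\mathcal H_{k-1}$-measurable. Theorem 1(i) gives $\|u_z\|_2\le C/\sqrt N$ and $\|D_z(g)\|_2\le C\|g\|/\sqrt N$. Hence $\mathbb E|r_k|\le C/\sqrt N$. The same theorem and the mass bounds give

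$$\mathbb E|V_j^N(g)-V_j(g)|\le C\|g\|^2/\sqrt N.\tag{15}$$

We now use Lindeberg's replacement method. For $j=k,k-1,\dots,1$ in turn, replace $Y_j$ by an independent $\mathcal N(0,V_j(\xi_j))$ variable. Averaging $h$ over the Gaussian variables already introduced preserves the bounds on its derivatives.

Given $\mathcal H_{j-1}$, $Y_j$ is a sum of $(1+\eta)N$ independent centred terms bounded by $C\|\xi_j\|/\sqrt N$. By Taylor's formula, replacing these by Gaussian terms with the same conditional variances changes the expectation by at most $C\|\xi_j\|^3/\sqrt N$. Changing the total variance to $V_j(\xi_j)$ costs at most $\frac12\mathbb E|V_j^N(\xi_j)-V_j(\xi_j)|$. By (15) and the decay of $\|\xi_j\|$, the total cost is $O(N^{-1/2})$. The choice $h(x)=x$ gives the bias bound.

(iii) The classical Berry–Esseen theorem states that a sum of independent centred variables $\chi_i$ with total variance $V$ is within Kolmogorov distance $V^{-3/2}\sum_i\mathbb E|\chi_i|^3$ of $\mathcal N(0,V)$. Apply it to $Y_k$ given $\mathcal H_{k-1}$, noting that $V_k^N(\xi)\ge v$.

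Two centred normal laws with variances $V,V'\ge v$ are within Kolmogorov distance $|V-V'|/v$. So, by (15),

$$|\mathbb P(X_k^N\le x)-\mathbb Eh_x(X_k^N-Y_k)|\le C_v/\sqrt N,\qquad h_x(y)=\mathbb P\big(y+V_k(\xi)^{1/2}U\le x\big).$$

The first three derivatives of $h_x$ are bounded in terms of $v$ alone. The argument of (ii), applied to $\sum_{j<k}Y_j-r_k$, shows that $\mathbb Eh_x(X_k^N-Y_k)$ is within $C_v/\sqrt N$ of $\mathbb P(\sigma_k(\xi)U\le x)$. □

*Remark 2.* At a fixed time $k$, the proof of (ii) does not need $\|\xi_j\|$ to decay. Under (A1)–(A3) and (B) it therefore gives $X_k^N\xrightarrow{d}\mathcal N(0,\sigma_k^2(\xi))$ for every $R$. This is the statement used in section 3.3.

## References

1. G. Birkhoff. Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society*, 85:219–227, 1957.
2. F. Caron, P. Del Moral, A. Doucet, and M. Pace. Particle approximation of the intensity measures of a spatial branching point process arising in multi-target tracking. arXiv:1012.5360, 2010.
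3. F. Caron, P. Del Moral, M. Pace, and B.-N. Vo. On the stability and the approximation of branching distribution flows, with applications to nonlinear multiple target filtering. *Stochastic Analysis and Applications*, 29(6):951–997, 2011.
4. D. E. Clark and J. Bell. Convergence results for the particle PHD filter. *IEEE Transactions on Signal Processing*, 54(7):2652–2661, 2006.
5. W. A. Coppel. *Stability and Asymptotic Behavior of Differential Equations*. Heath, Boston, 1965.
6. P. Del Moral. *Feynman–Kac Formulae: Genealogical and Interacting Particle Systems with Applications*. Springer, New York, 2004.
7. P. Del Moral, M. Gerber, and A. Jasra. A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models. arXiv:2612.36283, 2026.
8. R. Douc, E. Moulines, and J. Olsson. Long-term stability of sequential Monte Carlo methods under verifiable conditions. *Annals of Applied Probability*, 24(5):1767–1802, 2014.
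9. H.-O. Georgii. *Gibbs Measures and Phase Transitions*. De Gruyter, Berlin, 1988.
10. A. M. Johansen, S. S. Singh, A. Doucet, and B.-N. Vo. Convergence of the SMC implementation of the PHD filter. *Methodology and Computing in Applied Probability*, 8(2):265–291, 2006.
11. R. P. S. Mahler. Multitarget Bayes filtering via first-order multitarget moments. *IEEE Transactions on Aerospace and Electronic Systems*, 39(4):1152–1178, 2003.
12. B.-N. Vo, S. S. Singh, and A. Doucet. Sequential Monte Carlo methods for multi-target filtering with random finite sets. *IEEE Transactions on Aerospace and Electronic Systems*, 41(4):1224–1245, 2005.
13. N. Whiteley. Stability properties of some particle filters. *Annals of Applied Probability*, 23(6):2500–2537, 2013.
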